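# Open Set Label Shift: EM Convergence from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Under open set label shift (OSLS), class proportions change at test time and an out-of-distribution (OOD) class appears. The main theorem of Ye, Tsuchida, Petersson and Barnes states that their EM algorithm for this problem converges to a maximum likelihood estimate (MLE). We give a short, self-contained proof in three steps: 1) one application of $\log t\le t-1$, 2) a telescoping sum, and 3) one convergent subsequence. The proof needs no Karush–Kuhn–Tucker (KKT) conditions, no Pythagorean identities and no ascent property of EM. We also show that the in-distribution (ID) label distribution converges when the estimated ID ratio tends to zero, a case that reparameterisation does not reach.

## 1. Introduction

A trained classifier can be adapted to new class proportions by reweighting its outputs, once those proportions have been estimated from unlabeled data. The usual estimator is computed by an EM algorithm, so its justification depends on where the iterates go.

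**Open Set Label Shift (OSLS)**: Ye et al. [1] estimate the target ID label distribution $\boldsymbol\pi$ and the target ID data ratio $\rho_t$ with an EM algorithm called MLE-OLS. Their central guarantee is the theorem labelled "MLE" in [1, §4.3]. It asserts that the negative log likelihood (NLL) is convex after reparameterisation, and that MLE-OLS converges to a global minimiser. Their two sampling-error bounds concern other stages of the method and are not treated here.

**Convergence of the iterates**: The proof in [1] reduces the problem to a closed set problem with $K+1$ classes and cites [3] for convergence. The difficulty lies in the cited step. Every vertex of the simplex with finite NLL is a fixed point of EM, whether or not it is optimal, and there may be infinitely many minimisers.

**Contributions**:

- We prove the theorem of [1] from first principles, with no rank, uniqueness or interiority assumption, and allowing zero classifier outputs (Theorem 4.2).
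- We obtain the one inequality it needs by a direct calculation (Lemma 4.1). This replaces both the KKT argument of Zhao [9] and the information geometry of Byrne and Lee [8] (§5).
- We show that the pair $(\boldsymbol\pi^{(m)},\rho_t^{(m)})$ converges even where the reparameterisation is not invertible (Proposition 4.3).

## 2. Related Works

**Label shift estimation** by EM goes back to Saerens et al. [2], and Alexandari et al. [3] prove concavity of its likelihood. The open set problem was introduced by Garg et al. [4]. Recently, Hum et al. [10] proved convergence of the closed set likelihood values, using the KKT conditions and the ascent property. Ni et al. [11] show that EM can drive an estimated prevalence to zero on real data.

**EM for mixture weights** is the same iteration, known also from emission tomography and portfolio selection. Convergence of its iterates is classical; see Csiszár and Tusnády [5], Vardi et al. [6] and Iusem [7]. We borrow their Kullback–Leibler (KL) potential and the device of centring it at a cluster point.

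**The closest proofs** are those of Zhao [9, §2], the shortest we know, and Byrne and Lee [8, §11.2]. Our telescoping and subsequence steps follow the pattern of [9]. Weighting the potential by the *EM image* of a comparison point appears in [8], and Lemma 4.1 is a weaker form of their inequality (11.6). Our contribution is the direct derivation and the resulting shorter proof, not the inequality itself.

## 3. Problem Setup

Let $1,\dots,K$ be the ID classes and $K+1$ the OOD class. Let $b=1$ indicate ID data, and let $\Delta^{K}$ be the probability simplex in $\mathbb R^{K+1}$.

### 3.1 Model setup

The source and target distributions $p_s,p_t$ have ID label distributions $\mathbf c,\boldsymbol\pi$ and ID data ratios $\rho_s,\rho_t$. Their full label distributions are

$$\tilde{\mathbf c}=(\rho_sc_1,\dots,\rho_sc_K,\,1-\rho_s),\qquad \theta=(\rho_t\pi_1,\dots,\rho_t\pi_K,\,1-\rho_t). \tag{1}$$

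The vector $\theta$ is written $\tilde{\boldsymbol\pi}$ in [1]. We are given $\tilde{\mathbf c}$, an ID classifier $f:\mathcal X\to\Delta^{K-1}$, an ID/OOD classifier $h:\mathcal X\to[0,1]$, and i.i.d. target samples $x_1,\dots,x_N$.

### 3.2 Assumptions

**Assumption 3.1 (Label shift).** $p_s(x\mid y=j)=p_t(x\mid y=j)$ for $1\le j\le K+1$.

**Assumption 3.2 (Classifiers).** $p_s(y=\cdot\mid x,b=1)=f(x)$ and $p_s(b=1\mid x)=h(x)$.

We also take $\tilde c_j>0$ for all $j$, and $h(x_i)>0$ for some $i$. Both are implicit in [1], since MLE-OLS otherwise divides by zero.

## 4. Proposed Method

### 4.1 Method Overview

We write MLE-OLS as a map $T$ on the simplex and attach to each comparison point $q$ a potential that is bounded above. An EM step raises this potential by at least the amount by which $q$ beats the current iterate in likelihood. This gives both optimality and convergence. The proofs are in Appendix A.

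### 4.2 EM algorithm for OSLS Estimation

**Negative log likelihood.** By Assumption 3.2, the source posterior over all $K+1$ classes is

$$\tilde f(x)=\big(h(x)f(x)_1,\dots,h(x)f(x)_K,\,1-h(x)\big).$$

Let $A$ be the matrix with entries $a_{ij}=\tilde f(x_i)_j/\tilde c_j\ge0$. It has no zero row. Assumption 3.1 and Bayes' rule give

$$p_t(x_i)=\sum_j\theta_j\,p_s(x_i\mid y=j)=p_s(x_i)\,(A\theta)_i.$$

Up to a constant, the NLL is therefore $-N\ell(\theta)$, where

$$\ell(\theta)=\frac1N\sum_{i=1}^N\log (A\theta)_i. \tag{2}$$

The function $\ell:\Delta^K\to[-\infty,\infty)$ is continuous. As in [1], an MLE is a pair $(\boldsymbol\pi,\rho_t)$ whose $\theta$ maximises $\ell$.

**Algorithm 1 (MLE-OLS [1]).** Start from a strictly positive $\boldsymbol\pi^{(0)}\in\Delta^{K-1}$ and $\rho_t^{(0)}\in(0,1)$. For $m=0,1,\dots$, form $\theta^{(m)}$ by (1) and compute

$$\textbf{E-step:}\quad g_{ij}=\frac{a_{ij}\theta^{(m)}_j}{(A\theta^{(m)})_i},$$

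$$\textbf{M-step:}\quad \pi_j^{(m+1)}=\frac{\sum_i g_{ij}}{N-\sum_i g_{i,K+1}},\qquad \rho_t^{(m+1)}=\frac{N-\sum_i g_{i,K+1}}{N}.$$

The E-step is normalised over all $K+1$ classes, as in the appendix of [1]. The upper limit $K$ in its main text is a misprint.

Substituting the M-step into (1) gives $\theta^{(m+1)}=T(\theta^{(m)})$, where

$$T(\theta)_j=\theta_j\,r_j(\theta),\qquad r_j(\theta)=\frac1N\sum_{i=1}^N\frac{a_{ij}}{(A\theta)_i}. \tag{3}$$

The map $T$ is continuous from $\Omega=\{\theta\in\Delta^K:\ell(\theta)>-\infty\}$ to $\Delta^K$.

Call class $j$ *active* if column $j$ of $A$ is nonzero. On $\Omega$, the multiplier $r_j$ is positive for active $j$ and zero otherwise. By induction, every iterate is positive on the active classes and lies in $\Omega$. Some ID class is active, so $\rho_t^{(m)}>0$ and the M-step is defined. In weighted sums of logarithms, terms of weight zero are omitted.

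**Maximum likelihood estimation.** The following estimate holds for every comparison point, optimal or not.

**Lemma 4.1 (One-step inequality).** *For all $\theta,q\in\Omega$,*

$$\ell(q)-\ell(\theta)\le\sum_j T(q)_j\log r_j(\theta). \tag{4}$$

**Theorem 4.2 (MLE).** *Under Assumptions 3.1 and 3.2, the NLL is convex in $\theta$ and convex in $\rho_t$. The iterates $\theta^{(m)}$ of Algorithm 1 converge to a global minimiser $\theta^*$ of the NLL on $\Delta^K$.*

*In particular, $\rho_t^{(m)}\to\rho^*:=1-\theta^*_{K+1}$. If $\rho^*>0$, then $\boldsymbol\pi^{(m)}\to\boldsymbol\pi^*:=(\theta_1^*,\dots,\theta_K^*)/\rho^*$, and $(\boldsymbol\pi^*,\rho^*)$ is an MLE. If $\rho^*=0$, then $(\boldsymbol\pi,0)$ is an MLE for every $\boldsymbol\pi$.*

### 4.3 Vanishing ID Data Ratio

When $\rho^*=0$, every cluster point of $(\boldsymbol\pi^{(m)},\rho_t^{(m)})$ is an MLE by Theorem 4.2. However, $\pi_j^{(m)}=\theta_j^{(m)}/\rho_t^{(m)}$ is then a ratio of vanishing quantities, and convergence of $\theta^{(m)}$ does not imply that it has a limit. The arguments in [1, 8, 9] do not address this question.

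**Proposition 4.3 (Vanishing ID ratio).** *If $\rho^*=0$, then $\boldsymbol\pi^{(m)}$ still converges. Hence $(\boldsymbol\pi^{(m)},\rho_t^{(m)})$ converges to a single MLE in every case.*

## 5. State-of-the-art Comparison

The table lists the auxiliary results used to prove that $\theta^{(m)}$ converges to a maximiser.

| Auxiliary result | Byrne and Lee [8] | Zhao [9] | This paper |
|---|---|---|---|
| KKT conditions | no | Lemma 1 | no |
| Pythagorean identities for KL | (11.3), (11.4) | no | no |
| Ascent of the likelihood | §11.2 | Lemma 2 | no |
| One-step inequality | (11.6), via (11.3)–(11.5) | Lemma 3, via KKT and Jensen | directly from $\log t\le t-1$ |

Zhao's appeals to the ascent property and to Pinsker's inequality are easy to remove. His KKT step is essential to his argument, because it makes the weights in Jensen's inequality sum to one. Indeed, his inequality has $q$ in place of $T(q)$ in (4), and in that form it fails for general $q$. For $A=(2\;\;1)$ and $\theta=q=(\tfrac12,\tfrac12)$ it would read $0\le\tfrac12\log\tfrac89$.

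Byrne and Lee allow general $q$, but first recast EM as alternating minimisation between two families of arrays. Appendix A.1 shows that neither preparation is needed.

## 6. Conclusion

Convergence of MLE-OLS to a global optimum follows from $\log t\le t-1$ and compactness of the simplex. The argument uses only the nonnegative matrix $A$. It therefore also shows that the algorithm maximises (2) when $\mathbf c$ and $\rho_s$ are estimates or the classifiers are miscalibrated.

## A. Mathematical Proofs

### A.1 Proof of Lemma 4.1

For every sample $i$ and active class $j$, put

$$w_{ij}=\frac{a_{ij}q_j}{N(Aq)_i},\qquad t_{ij}=\frac{(Aq)_i}{(A\theta)_i\,r_j(\theta)}>0.$$

Directly from (3),

$$\sum_jw_{ij}=\frac1N,\qquad \sum_iw_{ij}=T(q)_j,\qquad \sum_iw_{ij}t_{ij}=q_j.$$

Hence

$$\ell(q)-\ell(\theta)-\sum_jT(q)_j\log r_j(\theta)=\sum_{i,j}w_{ij}\log t_{ij}\le\sum_{i,j}w_{ij}(t_{ij}-1)=\sum_{j\text{ active}}q_j-1\le0.\qquad\square$$

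### A.2 Proof of Theorem 4.2

**Convexity**: The function $-\log$ is convex, $(A\theta)_i$ is linear in $\theta$, and $\theta$ is affine in $\rho_t$ for fixed $\boldsymbol\pi$.

**Optimality**: For $q\in\Omega$, let $H_q(m)=\sum_jT(q)_j\log\theta_j^{(m)}\le0$. By (3) and (4),

$$H_q(m+1)-H_q(m)\ge\ell(q)-\ell(\theta^{(m)}). \tag{5}$$

Sum over $m<M$, take the supremum over $q$, and let $M\to\infty$. With $\ell^*=\sup\ell$, this gives

$$\sum_{m\ge0}\big(\ell^*-\ell(\theta^{(m)})\big)\le-\log\min_j\theta_j^{(0)}<\infty. \tag{6}$$

Thus $\ell(\theta^{(m)})\to\ell^*$.

**Convergence**: Choose a convergent subsequence $\theta^{(m_k)}\to q$. Then $\ell(q)=\ell^*$, so $q\in\Omega$, and $H_q(m)$ is nondecreasing by (5). Also $\theta^{(m_k+1)}\to u:=T(q)$, so the limit of $H_q(m)$ is $\sum_ju_j\log u_j$.

For any probability vector $v$ that is positive on the support of $u$, the inequality $\log t\le t-1$ gives the usual Hellinger bound

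$$\sum_j\big(\sqrt{u_j}-\sqrt{v_j}\big)^2=2\sum_{j:\,u_j>0}u_j\Big(1-\sqrt{v_j/u_j}\Big)\le\sum_ju_j\log u_j-\sum_ju_j\log v_j. \tag{7}$$

For $v=\theta^{(m)}$ the right side tends to zero. Hence the whole sequence converges, and its limit is the maximiser $q$. The statements about $\rho_t^{(m)}$ and $\boldsymbol\pi^{(m)}$ follow from (1). $\square$

### A.3 Proof of Proposition 4.3

We apply the same kind of potential to $\boldsymbol\pi^{(m)}$. It is now monotone only up to summable errors, as in the quasi-Fejér method [12].

**Step 1: Notation.** The limit $\theta^*=(0,\dots,0,1)$ lies in $\Omega$, so every $a_{i,K+1}$ is positive. Rescaling rows of $A$ changes neither $T$ nor differences of $\ell$. We may therefore assume $a_{i,K+1}=1$, so that $\ell^*=0$.

Give $\mathbb R^N$ the inner product $\langle x,z\rangle=\frac1N\sum_ix_iz_i$. For $j\le K$, let $a_j$ be column $j$ of $A$, and put

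$$\lambda_j=\langle a_j,\mathbf 1\rangle,\qquad\lambda=\max_{j\le K}\lambda_j>0,\qquad J=\{j\le K:\lambda_j=\lambda\}.$$

For $v\in\Delta^{K-1}$, put

$$Bv=\sum_jv_j(a_j-\mathbf 1),\qquad\gamma(v)=\sum_jv_j(\lambda-\lambda_j)\ge0.$$

The set $F=\{v:\gamma(v)=0\}$ consists of the probability vectors supported on $J$.

Write $\pi,\rho,r_j$ for $\boldsymbol\pi^{(m)},\rho_t^{(m)},r_j(\theta^{(m)})$. Then $A\theta^{(m)}=\mathbf 1+d$, where $d=\rho B\pi\to0$. All estimates below are for large $m$, with constants independent of $m$. Equation (3) and the expansion of $1/(1+d_i)$ give

$$\pi_j^{(m+1)}=\frac{\pi_jr_j}{\sum_{l\le K}\pi_lr_l},\qquad r_j=\lambda_j-\langle a_j,d\rangle+O(\|d\|^2). \tag{8}$$

**Step 2: The errors are summable.** For $j\in J$ we have $\theta_j^{(m+1)}/\theta_j^{(m)}\to\lambda$. Since $0<\theta_j^{(m)}\le1$, this forces $\lambda\le1$, and so $\langle\mathbf 1,d\rangle\le0$. Using $\log(1+x)\le x-x^2/4$ for $|x|\le\frac12$, we obtain

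$$\ell^*-\ell(\theta^{(m)})=-\frac1N\sum_i\log(1+d_i)\ge\tfrac14\|d\|^2.$$

By (6), $\sum_m\|d\|^2<\infty$.

**Step 3: The potential.** For $u\in F$, let $G_u(m)=\sum_ju_j\log\pi_j^{(m)}\le0$. It is finite because the classes in $J$ are active. By (8) and $\log t\le t-1$,

$$\lambda\log\frac{r_j}{\lambda}=-\langle a_j,d\rangle+O(\|d\|^2)\qquad(j\in J),$$

$$\lambda\log\frac{\sum_l\pi_lr_l}{\lambda}\le-\gamma(\pi)-\sum_l\pi_l\langle a_l,d\rangle+O(\|d\|^2).$$

Average the first line with weights $u_j$ and subtract the second:

$$\lambda\big(G_u(m+1)-G_u(m)\big)\ge\gamma(\pi)+\rho\,\langle B\pi-Bu,B\pi\rangle-O(\|d\|^2). \tag{9}$$

Let $z$ be the point of least norm in the polytope $B(F)$. Then $\langle a_j-\mathbf 1-z,z\rangle\ge0$ for $j\in J$. Since $\lambda-\lambda_j>0$ for the other $j$, there is a constant $C$ such that

$$\langle a_j-\mathbf 1-z,z\rangle\ge-C(\lambda-\lambda_j)\qquad\text{for all }j\le K.$$

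Averaging with weights $\pi_j$ gives $\langle B\pi-z,z\rangle\ge-C\gamma(\pi)$. Eventually $C\rho\le\frac12$. So for every $u\in F$ with $Bu=z$, inequality (9) yields

$$\lambda\big(G_u(m+1)-G_u(m)\big)\ge\tfrac12\gamma(\pi)+\rho\|B\pi-z\|^2-O(\|d\|^2). \tag{10}$$

Sum (10) for one such $u$. Since $G_u\le0$, Step 2 gives

$$\sum_m\gamma(\pi)<\infty,\qquad\sum_m\rho\|B\pi-z\|^2<\infty. \tag{11}$$

**Step 4: Convergence.** By (11), every cluster point of $\boldsymbol\pi^{(m)}$ lies in $F$. We choose one, $u$, as follows.

- If $\sum_m\rho<\infty$, take any cluster point. The second term on the right of (9) is then absolutely summable.
- If $\sum_m\rho=\infty$, then $\liminf\|B\pi-z\|=0$ by (11). Take a cluster point with $Bu=z$, to which (10) applies.

In both cases the negative parts of the increments of $G_u$ are summable. Since $G_u\le0$, the sequence $G_u(m)$ converges. Its limit is $\sum_ju_j\log u_j$, because $u$ is a cluster point. Inequality (7) with $v=\boldsymbol\pi^{(m)}$ now gives $\boldsymbol\pi^{(m)}\to u$. $\square$
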